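# Scaled Broyden Methods with Exact Line Searches Can Be as Slow as Steepest Descent in Four Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton matrices are often scaled before they are updated, in the hope of faster convergence. We show that, with exact line searches and at least four variables, no scaling of a Broyden update improves the order of the worst-case complexity of steepest descent. For every sufficiently large $\kappa$ and every $K$, we construct an infinitely differentiable strongly convex function with condition number at most $\kappa$. On this function, all positive definite scaled Broyden methods started from a diagonal matrix generate the same first $K$ iterates. Their relative error after $k\le K$ steps is at least $c\exp(-Ck/\kappa)$, where $c$ and $C$ are absolute constants. The steps also satisfy the strong Wolfe conditions for every sufficient decrease constant up to $1/2$. Hence the known $O(\kappa\log(1/\varepsilon))$ bound for BFGS with Wolfe steps is tight in every dimension $n\ge4$. The proof forces the full update to act as a diagonal update in a moving basis, and steers that basis along a self-similar curve.

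2020 Mathematics Subject Classification: Primary: 90C53; Secondary: 65K05, 90C25, 90C60

Keywords and phrases: Quasi-Newton method, scaling, diagonal updating, BFGS method, worst-case complexity.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\qquad I\preceq\nabla^2f(x)\preceq\kappa I, \tag{1.1}$$

with optimal value $f^*$. A quasi-Newton method for (1.1) computes

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The scaled Broyden updates are

$$B_{k+1}=\sigma_k\left(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T\right)+\frac{y_ky_k^T}{s_k^Ty_k},\qquad v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.3}$$

We allow any $\sigma_k>0$ and any real $\phi_k$ for which $B_{k+1}$ is positive definite. The family contains BFGS, DFP, the positive definite scaled symmetric rank one updates, and the self-scaling methods of Oren and Luenberger [16].

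Our starting point is the work of Leong, Farid and Hassan [9]. They apply the factor $\sigma_k=\min\{1,s_k^Ty_k/s_k^TB_ks_k\}$ to a diagonal update, so that large eigenvalues are reduced while the accumulated curvature information is kept. Can such a strategy guarantee a better rate than steepest descent? For diagonal matrices and exact line searches, a quadratic in two variables shows that it cannot (see Section 2). It is natural to blame the diagonal restriction, because the full updates (1.3) terminate on quadratics within $n$ exact line searches. We show that the full updates meet the same obstruction on nonquadratic functions.

Global convergence on convex functions was established by Powell [17] for BFGS and by Byrd *et al.* [3] for the convex Broyden class without DFP. Nocedal and Yuan [15] and Al-Baali [1] treated scaled methods. Explicit global rates are more recent; see Rodomanov [18], Jin *et al.* [8] and Ding *et al.* [6]. For BFGS with $B_0=\kappa I$ and Wolfe constants $0<c_1<1/2$, $c_1<c_2<1$, one has [6, Theorem 5.2]

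$$f(x_k)-f^*\le\left(1-\frac{2c_1(1-c_2)}{\kappa}\right)^k\bigl(f(x_0)-f^*\bigr). \tag{1.4}$$

This is only the order of steepest descent. The faster bounds in [8, 18] depend on how quickly the Hessian varies.

General complexity theory does not decide whether (1.4) can be improved. Accelerated methods replace $\kappa$ by $\sqrt\kappa$, and in fixed dimension cutting plane methods depend only logarithmically on $\kappa$ [12, 13]. The closest negative results that we know concern nonlinear conjugate gradient methods, and are due to Nemirovsky and Yudin [12] and Das Gupta *et al.* [5]. Ding *et al.* [6] prove that their gradient norm bound for BFGS is sharp, using a quadratic whose dimension grows with the number of steps. The counterexamples of Dai [4] and Mascarenhas [11] are nonconvex, and that of Liu *et al.* [10] concerns DFP with inexact steps. Like these last three papers, we prescribe the iterates first and construct the function afterwards.

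The aim of this paper is to prove that, for $n\ge4$ and large $\kappa$, every method (1.2)–(1.3) with exact line searches needs $\Omega(\kappa\log(1/\varepsilon))$ iterations in the worst case to reach a small relative error $\varepsilon$. One function, depending on $\kappa$ and $\varepsilon$, serves for all choices of $\sigma_k$ and $\phi_k$ and all diagonal $B_0$. It also shows that the order of (1.4) is optimal.

Section 2 reduces (1.3) to diagonal updating in a moving basis. Section 3 shows how to steer the basis, and Section 4 constructs a long sequence of slow steps. The main theorem and its consequences follow in Section 5.

## 2. Scaled quasi-Newton methods via diagonal updating

Let $f(x)=\frac12x^TAx$ on $\mathbb R^2$, with $A_{11}=A_{22}=(\kappa+1)/2$ and $A_{12}=A_{21}=(\kappa-1)/2$. Suppose that $g_0$ lies on a coordinate axis. Every positive diagonal matrix then gives the same search direction, and an exact line search puts $g_1$ on the other axis. Thus each step multiplies the error by $(\kappa-1)^2/(\kappa+1)^2$, however the diagonal is updated or scaled.

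The same mechanism applies to (1.3) if the axes are allowed to move. A *state* consists of a basis $\{a_i\}$ and a vector $g$ that is a nonzero multiple of one member $a_j$. Members of the basis matter only up to nonzero multiples. The *direction* $d$ of the state is defined by

$$a_i^Td=0\quad(i\ne j),\qquad g^Td=-1. \tag{2.1}$$

A *pivot* chooses the next gradient $g_+$ to be a nonzero multiple of another member of the basis, and replaces $a_j$ by $y=g_+-g$. The result is again a state.

**Lemma 2.1.** *Let $B=\sum_i\beta_ia_ia_i^T$ with all $\beta_i>0$. Then $-B^{-1}g$ is a positive multiple of $d$. If $s=bd$ with $b>0$ and $g_+$ is obtained by a pivot, then $g_+^Ts=0$ and $s^Ty=b$. Every positive definite update (1.3) has the same diagonal form in the new basis.*

*Proof.* By (2.1), $Bd$ is parallel to $g$. Since $d^TBd>0$, it is a negative multiple of $g$. Equation (2.1) also gives $g_+^Ts=0$ and $s^Ty=b$.

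It follows that $Bs/(s^TBs)=-g/b$, and so $v=g_+/b$. Therefore

$$B_+=\sigma\sum_{i\ne j}\beta_ia_ia_i^T+\frac{\sigma\phi\,s^TBs}{b^2}\,g_+g_+^T+\frac{yy^T}{b}.$$

The vector $g_+$ is parallel to one of the retained $a_i$, so this matrix is diagonal in the new basis. Its coefficients are positive because it is positive definite. ∎

For unscaled methods, independence of $\phi_k$ under exact line searches is Dixon's theorem [7]. Along a sequence of pivots, the directions are independent of the scaling as well.

A *chain* is a sequence of pivots, with gradients $g_k$ and directions $d_k$, together with numbers $b_k>0$ and points and values satisfying

$$x_{k+1}=x_k+b_kd_k,\qquad f_{k+1}=f_k-b_k/2. \tag{2.2}$$

Define the *slack* $S(k,l)=f_k-f_l-g_l^T(x_k-x_l)$. For $k<l$,

$$S(k,l)=\sum_{\nu=k}^{l-1}b_\nu\left(\tfrac12+g_l^Td_\nu\right),\qquad S(l,k)=-\sum_{\nu=k}^{l-1}b_\nu\left(\tfrac12+g_k^Td_\nu\right). \tag{2.3}$$

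The next lemma is a strict form of standard convex interpolation; compare Taylor *et al.* [19].

**Lemma 2.2.** *Let $0<2\mu<L$. Suppose that a finite chain has $S(k,l)>0$ and*

$$S(k,l)\ge\mu\|x_k-x_l\|^2+\|g_k-g_l\|^2/L$$

*for all $k\ne l$. Then some $f\in C^\infty$ with $\mu I\preceq\nabla^2f\preceq(L+\mu)I$ satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

*Proof.* The points are distinct, since $S(k,l)+S(l,k)=(g_k-g_l)^T(x_k-x_l)>0$. Put $\tilde f_k=f_k-\mu\|x_k\|^2/2$ and $\tilde g_k=g_k-\mu x_k$. The slacks of these data satisfy

$$\tilde S(k,l)=S(k,l)-\tfrac\mu2\|x_k-x_l\|^2>\frac{\|g_k-g_l\|^2+\mu^2\|x_k-x_l\|^2}{L}\ge\frac{\|\tilde g_k-\tilde g_l\|^2}{2L}.$$

Hence the $k$th piece is the only active piece of

$$P(z)=\max_l\left\{\tilde f_l+\tilde g_l^T(z-x_l)+\|\tilde g_l\|^2/(2L)\right\}$$

at $z=x_k-\tilde g_k/L$. The Moreau envelope $\min_z\{P(z)+L\|x-z\|^2/2\}$ therefore equals $\tilde f_k+\tilde g_k^T(x-x_k)$ near $x_k$. It is convex and has an $L$-Lipschit gradient.

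Convolve it with a smooth even probability density of sufficiently small support. This preserves the values and gradients at the $x_k$. Finally, add $\mu\|x\|^2/2$. ∎

It remains to find a chain that makes slow progress and has sufficiently large slacks.

## 3. Steering the basis

Until Section 5 we take $n=4$, and $e_i$ denotes a coordinate vector. When $g=m(u,1)$ with $u\in\mathbb R^3$, we call $m$ its *weight* and $u$ its *site*. A basis $\{(p_i,1)\}_{i=0}^3$ is then an ordered tetrahedron, and the current gradient sits at one of its vertices.

A pivot from vertex $j$ with weight $m$ to vertex $i$ with weight $m_+\ne m$ performs the replacement

$$p_j\ \longleftarrow\ p_i+\tau(p_j-p_i),\qquad \tau=(1-m_+/m)^{-1}. \tag{3.1}$$

We call this the *move* $(j,i,\tau)$. Every $\tau\notin\{0,1\}$ is possible, and the two weights have the same sign when $\tau\notin[0,1]$. If $\pi_j$ is the $j$th barycentric coordinate before the move, then (2.1) gives

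$$\tilde m(\tilde u,1)^Td=-\frac{\tilde m}{m}\,\pi_j(\tilde u) \tag{3.2}$$

for every weight $\tilde m$ and site $\tilde u$.

A *program* is a list of moves $(j_\nu,i_\nu,\tau_\nu)$, $1\le\nu\le J$, with $j_{\nu+1}\ne i_\nu$. We run it with a small parameter $t>0$, starting at vertex $j_1$ with some weight $W$. The $\nu$th move starts with weight $Wt^{\nu-1}$. If $\nu<J$, it is followed by a pivot from $i_\nu$ to $j_{\nu+1}$ that arrives with weight $Wt^\nu$. We call this extra pivot a *connector*.

A connector has $\tau=1+O(t)$. Thus all the tetrahedra depend smoothly on $t$ near $t=0$, and at $t=0$ the connectors have no effect. Weights two or more steps apart have ratio $O(t)$. Together with (3.2) and $g_{k+1}^Td_k=0$, this shows that

$$g_l^Td_k=O(t)\qquad(l>k) \tag{3.3}$$

within a program.

The errors made by connectors will be removed by a *tuning block*. Take the twelve ordered pairs $(j,i)$ in the order

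$$(0,1),(2,1),(3,1),(2,0),(3,0),(1,0),(3,2),(1,2),(0,2),(1,3),(0,3),(2,3).$$

For each pair, perform $(j,i,-1/10)$ and then $(j,i,-10\lambda_{ji})$. This is a program of 24 moves.

At $t=0$, the two moves for $(j,i)$ replace $p_j$ by $p_i+\lambda_{ji}(p_j-p_i)$. When $\lambda=\mathbf 1$, the block is therefore the identity. Its derivative with respect to $\lambda_{ji}$ there displaces only $p_j$, in the direction $p_j-p_i$. These twelve displacements form a basis of $(\mathbb R^3)^4$. Hence *the map from $\lambda$ to the final tetrahedron has an invertible derivative at $\lambda=\mathbf 1$, $t=0$.*

Write $h(u)$ for the first coordinate of $u$, which we call its height. Let $T^\circ$ be the tetrahedron with

$$p_0=-e_1,\qquad p_1=0,\qquad p_2=e_2,\qquad p_3=e_3.$$

Put $E=\operatorname{diag}(1,-1,-1)$ and $T^+=2e_1+ET^\circ$.

**Lemma 3.1.** *There is a compact neighborhood $U$ of $T^+$ with the following property. For every $T\in U$, a sequence of 61 pivots leads from $T^\circ$ to $T$, up to a relabeling of the vertices. It starts at vertex $0$ of $T^\circ$ and ends at vertex $0$ of $T$, both with weight $1$. Its first direction is $d_0=e_1$. Its weights $m_l$, sites $u_l$ and directions are bounded uniformly on $U$, and*

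$$g_l^Td_k\ge-\tfrac14\qquad(k<l), \tag{3.4}$$

$$m_l\ge1,\qquad h(u_l)\ge0,\qquad m_l\bigl(2-h(u_l)\bigr)\ge\tfrac9{10}\qquad(l\ge1). \tag{3.5}$$

*Proof.* Put $W=2t^{-29}$. First pivot from vertex $0$ to vertex $1$, arriving with weight $W-1$. Then pivot back to vertex $0$, arriving with weight $W$. By (3.1), we now have

$$p_0=\frac{e_1}{W-2},\qquad p_1=\frac{We_1}{W-2}.$$

Next run the following program of 30 moves:

1. the moves $(j,1,-1/2)$ for $j=0,2,3$;
2. the tuning block;
3. the moves $(j,1,2)$ for $j=0,2,3$.

For $\lambda$ near $\mathbf 1$, all weights are positive. The last pivot starts with weight $2$ and arrives at vertex $1$ with weight $1$. At the end, interchange the labels $0$ and $1$.

For $t=0$ and $\lambda=\mathbf 1$, the program reflects $0,e_2,e_3$ through $e_1$, so the final tetrahedron is $T^+$. The final tetrahedron is smooth in $(t,\lambda)$, and its derivative in $\lambda$ is invertible. By the implicit function theorem, every $T$ near $T^+$ is reached exactly for all small $t>0$, with $\lambda$ a smooth function of $(T,t)$.

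We now inspect the sites $u_l$ with $l\ge1$. Four of them are exactly $0$, $e_1/(W-2)$, $e_2$ and $e_3$. At $(t,\lambda)=(0,\mathbf 1)$, all the others have heights in $[0.95,1.55]$, and the last two heights are $3/2$ and $1$. The last two weights are $2$ and $1$, while the other $m_l$ are at least $1/t$. This gives (3.5) when $t$ and $U$ are small.

For $k=0$, inequality (3.4) follows from $g_l^Td_0=m_lh(u_l)$. For $k=1$, the barycentric coordinate in (3.2) is

$$\pi_1(u)=1-(W-2)h(u)-e_2^Tu-e_3^Tu.$$

It vanishes at $e_1/(W-2)$, $e_2$ and $e_3$, and it is negative at all the other later sites when $W$ is large. For $k\ge2$, use (3.3). Now fix a small $t>0$ and a small compact $U$. The uniform bounds follow by continuity. ∎

We call the sequence in Lemma 3.1 a *cycle*. It advances the tetrahedron, permits a small turn or change of size, and restores the weight. If the gradient is allowed to shrink, then any basis can be reached. In the next lemma, a state is represented by an ordered basis whose first member is $g$.

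**Lemma 3.2.** *Let $\mathcal K$ be a compact set of states. There are constants $C$, $J_0$ and $t_0>0$ with the following property. Take two states in $\mathcal K$, with gradients $g'$ and $g''$, and let $0<t\le t_0$. For some $J\le J_0$, a sequence of $2J+1$ pivots leads from the first state to the basis of the second, with gradient $\omega g''$. It replaces every member of the basis, and*

$$\|g_k\|\le Ct^{\lceil k/2\rceil},\qquad\|d_k\|\le Ct^{-\lceil k/2\rceil},\qquad C^{-1}t^{J+1}\le|\omega|\le Ct^{J+1}. \tag{3.6}$$

*Proof.* Choose a linear functional that vanishes on no member of either basis, and use it as the weight. Both bases become tetrahedra.

Moves act on the matrix of normalized basis vectors by right multiplication. The multipliers belong to the group $G$ of invertible $4\times4$ matrices with unit column sums. This group is isomorphic to the affine group of $\mathbb R^3$. It has two components and acts transitively on ordered tetrahedra.

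Products of moves form a subgroup, since $(j,i,1/\tau)$ inverts $(j,i,\tau)$. By the tuning block, this subgroup contains a neighborhood of the identity. It also contains elements of negative determinant, so it equals $G$.

Thus some list of moves takes the first tetrahedron to the second. Append a tuning block. Insert identity pairs $(j,i,-1),(j,i,-1)$ where necessary, so that the list is a program, $j_1$ differs from the initial vertex, and $i_J$ differs from the desired final vertex.

Let $W$ be the initial weight. Use one connector to reach $j_1$ with weight $Wt$, run the program, and use another connector to reach the desired vertex with weight $Wt^{J+1}$. The implicit function theorem gives the exact target for small $t$, and (3.6) follows from the weights. The same program and constants serve for all nearby pairs of states. A finite cover of $\mathcal K\times\mathcal K$ completes the proof. ∎

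## 4. Construction of a slow chain

The weight varies by a large factor within each cycle. If all the iterates stayed close together, repeated variation of this kind would contradict convexity. We shall see that convexity is retained when cycles $r$ apart are separated sideways by a large multiple of $\sqrt r$. To obtain condition number $O(N)$, we must also fit $N$ cycles into a ball of radius $O(\sqrt N)$. Three lateral dimensions leave enough room.

The required curve is a classical snowflake, of the kind used by Whitney [20] and Assouad [2]. We include its construction.

**Lemma 4.1.** *For small $\eta>0$, put $\rho_q=(1+\eta)^{\max\{-q,0\}}$, $q\in\mathbb Z$. There are points $\gamma_q\in\mathbb R^3$ with the following properties, in which all constants are absolute. The vectors $(\gamma_{q+1}-\gamma_q)/\rho_q$ have length $2+O(\eta)$, and consecutive ones differ by $O(\eta)$. Moreover,*

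$$\|\gamma_q\|\le C\eta^{-1}\left(\rho_q+\sqrt{\max\{q,0\}}\right),$$

*and for $q<q'$,*

$$\|\gamma_{q'}-\gamma_q\|^2\ge c\min\{q'-q,\eta^{-1}\}\sum_{r=q}^{q'}\rho_r^2. \tag{4.1}$$

*Proof.* For a large integer $\ell$, there is a self-avoiding path in $\mathbb Z^3$ from $0$ to $\ell e_1$ that has exactly $\ell^2$ edges and follows the first axis outside the box $\|u-\ell e_1/2\|_\infty\le\ell/20$. To obtain it, cross the box by a planar zigzag with about $\ell^2/100$ edges. Then replace pairwise disjoint edges of the zigzag by rectangular detours in the third direction. These detours can add any even number of edges up to a constant times $\ell^3$. The parity is correct because $\ell^2\equiv\ell\pmod2$.

The *spindle* of a segment is the double cone that has the segment as its axis, the endpoints as its tips, and half-angle $\arctan(1/2)$. The spindles of the edges of our path lie in the spindle of $[0,\ell e_1]$. Those of nonadjacent edges are at least $1/2$ apart. If $u$ and $u'$ lie in the spindles of two edges with common vertex $v$, then

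$$\|u-u'\|\ge c\bigl(\|u-v\|+\|u'-v\|\bigr). \tag{4.2}$$

A piece of level $0$ is an edge. To form a piece of level $j$, enlarge the above path by $\ell^{j-1}$ and replace each edge by a congruent piece of level $j-1$. A piece of level $j$ has length $\ell^{2j}$ and lies in the spindle of its chord, which has length $\ell^j$. Taking each level as the beginning of the next gives an infinite path $\Pi(a)$, parametrized by arclength. It lies in $\{h\ge0\}$ and satisfies $\|\Pi(a)\|\le C\sqrt a$.

We claim that

$$\|\Pi(a)-\Pi(a')\|\ge c\min\{\Delta,\sqrt\Delta\},\qquad\Delta=|a-a'|. \tag{4.3}$$

Suppose first that one point is an endpoint $v$ of a piece containing the other. Take the smallest such piece, and let $j$ be its level. The case $j=0$ is immediate. Otherwise, the other point lies in a subpiece not incident with $v$. The distance is then at least $c\ell^{j-1}$, while $\Delta\le\ell^{2j}$.

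For a general pair, take the smallest piece containing both points. A single edge is again immediate. Nonadjacent subpieces give the same estimate as before. For adjacent subpieces, combine (4.2) with the endpoint case. This proves (4.3).

Round each corner by a quarter circle of radius $1/4$, and reparametrize by arclength. Inequality (4.3) persists with a smaller constant: points on nonadjacent edges keep at least half their distance, and there are only finitely many local configurations. Enlarge the curve by $1/\eta$, and extend it backwards along the negative first axis. The resulting unit speed curve $\Gamma$ has curvature at most $4\eta$. Define

$$\gamma_q=\Gamma(a_q),\qquad a_0=0,\qquad a_{q+1}-a_q=2\rho_q.$$

Only (4.1) still needs proof. Let $D=\|\gamma_{q'}-\gamma_q\|$ and $M=\min\{q'-q,\eta^{-1}\}$. Since $\rho_r$ is nonincreasing, we may omit the last term of the sum.

For $q\ge0$, use (4.3). For $q'\le0$, we have

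$$D=2\sum_{r=q}^{q'-1}\rho_r\ge cM\rho_q,\qquad\sum_{r=q}^{q'-1}\rho_r^2\le\rho_qD/2,$$

which gives (4.1).

For $q<0<q'$, we have $D^2\ge\|\gamma_q\|^2+\|\gamma_{q'}\|^2$. If both $|q|$ and $q'$ are at least $M/2$, add the two estimates already proved. If one of them is smaller, its part of the sum is at most a constant times the other part; here we use $\rho_q\le3$ when $|q|\le1/\eta$. The estimate for the other part then suffices. ∎

**Proposition 4.2.** *There are constants $c,C>0$ and a compact set $\mathcal K$ of states such that, for every integer $N\ge1$, some chain of at least $N$ steps has the following properties.*

1. *Its points, gradients and values are bounded by $C$, and every weight is at least $1$.*
2. *Its first and last states belong to $\mathcal K$. The direction of the last state is $-e_4$.*
3. *For $k\ne l$,*

$$S(k,l)>0,\qquad S(k,l)\ge c\left(\|x_k-x_l\|^2+\|g_k-g_l\|^2/N\right). \tag{4.4}$$

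*Proof.* We shall choose a large integer $Q$, and then small numbers $\eta,\delta>0$, all independent of $N$. Write $x=(\bar x,x^{(4)})$ with $\bar x\in\mathbb R^3$. Choose $q_0<0$ with $\sqrt N\le\rho_{q_0+1}\le2\sqrt N$.

*Step 1. Placing the cycles.* For $q_0\le q\le N$, we define similarities

$$\Theta_q(u)=\gamma_q+\rho_qO_qu,$$

with $O_q$ orthogonal. For $q<N$, cycle $q$ is the image under $\Theta_q$ of the cycle with target $\Theta_q^{-1}\Theta_{q+1}T^\circ$. It leads from $\Theta_qT^\circ$ to $\Theta_{q+1}T^\circ$.

Applying $\Theta_q$ to the sites while keeping the weights is a linear transformation of the gradients. It preserves pivots and the numbers $g_l^Td_k$, and it multiplies $\bar d_k$ by $O_q/\rho_q$.

Give the steps $k=1,2,\ldots$ of cycle $q$ the values $b_k=\rho_q^2\delta^k$, and call them *minor* steps. Their total contribution $\zeta_q$ to $\bar x$ is $O(\delta\rho_q)$. Step $0$ is the *major* step. With $\zeta_{q_0-2}=\zeta_{q_0-1}=0$, put

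$$z_q=\gamma_{q+1}-\gamma_q-\zeta_{q-2},\qquad O_qe_1=z_q/\|z_q\|,\qquad b_0=\rho_q\|z_q\|.$$

The major step then changes $\bar x$ by exactly $z_q$. For $q>q_0$, choose $O_q$ nearest to $O_{q-1}E$, subject to the prescribed first column.

This is a valid induction, because $\zeta_{q-2}$ depends only on $\Theta_{q-2}$ and $\Theta_{q-1}$. By Lemma 4.1,

$$\Theta_q^{-1}\Theta_{q+1}(u)=2e_1+Eu+O\bigl((\eta+\delta)(1+\|u\|)\bigr). \tag{4.5}$$

Thus every target lies in $U$ when $\eta$ and $\delta$ are small.

The final cycle, $q=N$, consists of just three pivots. They go from vertex $0$ of $\Theta_NT^\circ$ to vertices $1,2,3$ in turn, always with weight $1$. Properties (3.4) and (3.5) also hold for this cycle. Its three gradient differences span $\mathbb R^3\times\{0\}$, so the direction of its last state is $-e_4$.

Start at $x=(\gamma_{q_0},0)$ with value $0$. Cycle $q$ then starts at $\bar x=\gamma_q+\zeta_{q-1}+\zeta_{q-2}$. Hence every point and site of cycle $q$ satisfies

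$$\|\bar x-\gamma_q\|+\|u-\gamma_q\|\le C\rho_q. \tag{4.6}$$

Assign each point to the cycle of the step that reaches it. Discard all points before the last one of cycle $q_0$.

Now let $k<l$ belong to cycles $q\le q'$, and put

$$D=\|\gamma_{q'}-\gamma_q\|,\qquad\Sigma=\sum_{r=q}^{q'}\rho_r^2.$$

In the next two steps we prove

$$\min\{S(k,l),S(l,k)\}\ge c(D^2+\rho_q^2). \tag{4.7}$$

*Step 2. Distant cycles.* Put $\xi(x)=x^{(4)}+\|\bar x\|^2/2$. For all $u,x,x'$,

$$(u,1)^T(x'-x)=\xi(x')-\xi(x)-\tfrac12\|\bar x'-u\|^2+\tfrac12\|\bar x-u\|^2. \tag{4.8}$$

Apply this identity to a single step, with $u$ the arrival site. The left side vanishes, so (4.6) shows that each step of cycle $r$ changes $\xi$ by $O(\rho_r^2)$. Consequently,

$$|\xi(x_k)-\xi(x_l)|+|f_k-f_l|\le C\Sigma. \tag{4.9}$$

All weights lie between $1$ and an absolute constant. Applying (4.8) with $u=u_l$ and with $u=u_k$ therefore gives

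$$\min\{S(k,l),S(l,k)\}\ge D^2/4-C\Sigma.$$

This $C$ does not depend on $Q$, $\eta$ or $\delta$. By (4.1), we can fix $Q$ so that the right side is at least $D^2/8$, and $D^2\ge\Sigma$, whenever $q'-q>Q$ and $\eta\le1/Q$. This proves (4.7) for such pairs.

*Step 3. Nearby cycles.* Suppose that $1\le q'-q\le Q$. Below, $o(1)$ refers to $\eta,\delta\to0$ with $Q$ fixed, uniformly in $N$ and the indices.

The minor steps contribute $o(1)\rho_q^2$ to (2.3). For $q<r\le q'$, the major step of cycle $r$ has $b=(2+o(1))\rho_q^2$. Its direction $d$ satisfies

$$m(u,1)^Td=m\,h(\Theta_r^{-1}u).$$

By (4.5), passing from one frame to the next lowers heights by $2+o(1)$. Hence (3.5) gives

$$g_l^Td\ge0,\qquad g_k^Td\le-\tfrac9{10}+o(1).$$

Both slacks in (2.3) are therefore at least $\rho_q^2/2$. Since $D\le2Q\rho_q$, this proves (4.7).

If $q=q'$, only minor steps lie between the two points. By (3.4), $S(k,l)\ge b_k/4$. The second sum in (2.3) is dominated by its first term, so $S(l,k)=b_k(1/2+O(\delta))$. Fix $\eta$ and $\delta$ sufficiently small. Since $b_k\ge\delta^{60}\rho_q^2$, (4.7) holds here as well.

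*Step 4. Rescaling.* Lemma 4.1, (4.6) and (4.9) give

$$\|\bar x_k\|+\|u_k\|\le C\sqrt N,\qquad \Sigma+|x_k^{(4)}|+|f_k|\le CN.$$

Also, $\Sigma\le C(D^2+\rho_q^2)$ and $\|\bar x_k-\bar x_l\|\le C(D+\rho_q)$. The definition of $\xi$ now yields

$$|x_k^{(4)}-x_l^{(4)}|^2\le C\Sigma^2+CN(D^2+\rho_q^2)\le C'N(D^2+\rho_q^2).$$

Replace the points, gradients and values by

$$\left(\bar x/\sqrt N,\ x^{(4)}/N\right),\qquad m\left(u/\sqrt N,\ 1\right),\qquad f/N.$$

The result is a chain with bounded data, and its slacks are the old ones divided by $N$. By (4.7) and the estimates just obtained, each new slack is at least $c/N$ and at least $c\|x_k-x_l\|^2$. The gradients are bounded, so (4.4) follows.

The first tetrahedron is now a bounded similar copy of $T^\circ$, with scale in $[1,2]$. Up to multiples, the last basis consists of a bounded vector of weight $1$ and the three vectors $(O_N(p_{i+1}-p_i),0)$, where the $p_i$ are the vertices of $T^\circ$. Both states thus lie in a compact set independent of $N$. ∎

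## 5. Convergence analysis

We can now prove the main result.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge4$, $\kappa\ge C$ and $K\ge1$, there are a function $f\in C^\infty(\mathbb R^n)$ with $I\preceq\nabla^2f\preceq\kappa I$ and nonoptimal points $x_0,\ldots,x_K$ such that:*

1. *Started at $x_0$, method (1.2)–(1.3) with exact line searches generates these points, for every positive definite diagonal $B_0$ and all $\sigma_k>0$ and $\phi_k$ that preserve positive definiteness.*
2. *Every step satisfies $f(x_{k+1})=f(x_k)+\frac12g_k^Ts_k$ and $g_{k+1}^Ts_k=0$.*
3. *For $0\le k\le K$,*

$$f(x_k)-f^*\ge c\exp(-Ck/\kappa)\bigl(f(x_0)-f^*\bigr). \tag{5.1}$$

*Proof.* Let $n=4$, and call the chain of Proposition 4.2 a *stage*. Add to $\mathcal K$ the state formed by the coordinate basis and the gradient $e_1$.

Lemma 3.2 provides two sequences of pivots, which we call *links*. The first leads from the coordinate state to the first state of the stage, with factor $\omega_0$. The second leads from the last state of the stage back to its first state, with factor $\omega$. In both links, put

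$$b_k=t^{\lceil k/2\rceil+k/2},$$

with one exception: the first step of the second link has $b_0=\Lambda$. This *long step* is $-\Lambda e_4$. We shall choose $\Lambda$ large and then $t$ small, independently of $N$.

A *round* is a stage followed by the second link. Our chain consists of the first link followed by rounds $r=0,1,2,\ldots$. In round $r$, gradients and steps are multiplied by $\omega_0\omega^r$, and the $b_k$ by its square. Consecutive states then match. For small $t$ we have $|\omega_0|,|\omega|\le1/2$, so the contributions of successive rounds form geometric series.

We claim that (4.4) holds for the whole chain, with a smaller absolute constant. It is homogeneous of degree two, so we may normalize the round or initial link that contains the earlier point. Pairs within one stage are covered by Proposition 4.2. Two cases remain.

First, let $x_k$ belong to a stage, and let $x_l$ come after the following long step. Let $C_1$ bound the gradients, the diameter and the total decrease of a stage. By (3.6),

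$$g_l=O(t),\qquad\|x_l-x_k+\Lambda e_4\|\le C_1+O(\sqrt t),$$

and

$$\Lambda/2\le f_k-f_l\le\Lambda/2+C_1+O(\sqrt t).$$

The implied constants may depend on $\Lambda$, but not on $N$ or $l$. Since $g_k^Te_4\ge1$,

$$S(k,l)\ge\Lambda/2-O(t),\qquad S(l,k)\ge\Lambda/2-C_1-C_1^2-O(\sqrt t).$$

Take $\Lambda=2(C_1+C_1^2+2)$. Both slacks then exceed $1$ for small $t$.

Second, let $x_k$ begin a link step other than a long step, with $k$ counted within that link. For every later point $x_l$, including those in later rounds, (3.6) gives

$$\|g_k\|+\|g_l\|=O(t^{\lceil k/2\rceil}),\qquad g_l^Td_k=O(t),$$

$$\|x_l-x_{k+1}\|=O(t^{(k+1)/2}),\qquad f_{k+1}-f_l=O(\sqrt t\,b_k).$$

Hence both slacks equal $b_k(1/2+O(\sqrt t))$.

Now fix a sufficiently small $t$. In both cases the slacks are bounded below by a positive absolute constant, while the differences of points and gradients are bounded above. This proves the claim. By (3.6), $|\omega_0|$ and $|\omega|$ are also bounded below by a positive absolute constant.

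Keep the rounds $0,\ldots,K$, and apply Lemma 2.2 with an absolute $\mu>0$ and $L=N/\mu$. The resulting function has condition number at most $C_2N$, for an absolute $C_2$. Choose $N=\lfloor\kappa/C_2\rfloor$.

The matrix $B_0$ is diagonal in the first basis. By Lemma 2.1 and induction, each search direction is a positive multiple of $d_k$. Since $f$ is strongly convex and $g_{k+1}^Td_k=0$, the exact line search returns $x_{k+1}$. This proves assertion 1. Assertion 2 follows from (2.1) and (2.2).

Each round has at least $N$ steps. The first long step beginning at or after $x_k$ therefore belongs to a round $r\le1+k/N$. That step alone gives

$$f(x_k)-f^*\ge\tfrac12\Lambda\omega_0^2\omega^{2r}\ge c\exp(-Ck/N).$$

On the other hand, $f(x_0)-f^*\le\|g_0\|^2/(2\mu)\le C$. This proves (5.1). Dividing $f$ by $\mu$ gives the stated Hessian bounds and preserves all three assertions.

For $n>4$, add half the squared norm of the remaining variables, start those variables at zero, and append their coordinate vectors to every basis. ∎

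Any given positive definite $B_0$ is covered as well, after rotating $f$ to an orthonormal eigenbasis of $B_0$. The function depends on $K$, and we assert no uniform bound on its third derivatives. There is therefore no conflict with eventual superlinear convergence.

**Corollary 5.2.** *Fix Wolfe constants $0<c_1<1/2$ and $c_1<c_2<1$. Let $n\ge4$, let $\kappa$ be sufficiently large, and let $\varepsilon$ be sufficiently small. Consider BFGS with $B_0=\kappa I$. In the worst case over problems (1.1), starting points and Wolfe steps, the number of iterations needed for*

$$f(x_k)-f^*\le\varepsilon\bigl(f(x_0)-f^*\bigr)$$

*is $\Theta(\kappa\log(1/\varepsilon))$.*

*Proof.* The upper bound is (1.4). By assertion 2, the steps in Theorem 5.1 satisfy even the strong Wolfe conditions. Take $K\ge\kappa\log(1/\varepsilon)/(2C)$. For $\varepsilon\le c^2$, inequality (5.1) excludes the required accuracy whenever $k<\kappa\log(1/\varepsilon)/(2C)$. ∎

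For $L$-smooth convex functions, Ding *et al.* [6, Theorem 3.1] bound the error of BFGS with $B_0=LI$ and Wolfe steps by $LR^2/(c_1(1-c_2)k)$. Here $R$ is the largest distance from a point of the initial level set to the solution set. This bound is also tight in order when $n\ge4$. Indeed, take $K=k$ and $L=\kappa=\max\{C,k\}$ in Theorem 5.1, and use $f(x_0)-f^*\ge R^2/2$.

Diagonal updates such as those of [9] can also supply the initial matrices of the limited memory BFGS method [14]. With enough stored pairs, the lower bound covers this use of them.

**Corollary 5.3.** *There is an absolute constant $M_0$ such that limited memory BFGS, with exact line searches and memory $M\ge M_0$, generates the points of Theorem 5.1. Its initial matrix may be any positive definite diagonal matrix, chosen afresh at each iteration.*

*Proof.* It suffices to consider the first four variables. For $k\le M$, apply Lemma 2.1 to the current initial matrix and all the stored pairs.

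For $k>M$, the inverse approximation depends on its initial matrix $H^0$ only through $V^TH^0V$, where

$$V=V_{k-M}\cdots V_{k-1},\qquad V_l=I-\frac{y_ls_l^T}{s_l^Ty_l}.$$

The matrix $V_l$ annihilates the new basis member $y_l$ and fixes the three retained members. Every full cycle and every link replaces all four members, and their lengths are bounded. For $M\ge M_0$, all current members were therefore created within the last $M$ steps, and so $V=0$. The approximation then equals that of full BFGS. ∎

## 6. Conclusion

When each new gradient is parallel to a member of the current basis, scaling and the Broyden parameter change only diagonal entries that have no influence on the search line. We have shown that this can persist on a smooth strongly convex function of four variables, while the error decreases at the order of the steepest descent rate. Under exact line searches, a better worst-case order for these methods must therefore use more information than the condition number.

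The constants in the construction are very large, so the result does not predict typical numerical behavior. It does not cover restarts, small memory sizes, or a particular inexact line search that selects other Wolfe steps. The worst-case dependence on $\kappa$ in two and three variables is not determined here.
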